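\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\fz}{f_{\mathbf z}}
\newcommand{\HK}{\mathcal H_K}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title{Must the Scale Diverge? Learning the Conditional Mean\\ by Huber Regression with a Fixed Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Under a $(1+\epsilon)$-moment condition, error bounds for Huber regression contain a bias of order $\sigma^{-2\epsilon}$, which is removed by letting the scale $\sigma$ diverge. We ask whether this is necessary for Tikhonov-regularized Huber regression with a fixed kernel. It is not. We construct a kernel for which Huber regression with $\sigma=1$, and even median regression, converges to the conditional \emph{mean} under skewed noise of infinite variance. The prediction error is $\mathcal O((\log n)^{-\vartheta})$, where $\vartheta=\min\{1,2\epsilon/(1+\epsilon)\}$. The reason is that the estimator works at an effective scale set by the regularization parameter. We then find the price of a fixed scale. Among kernels with evenly spread eigenfunctions, a decreasing rate $r_n\ge n^{-\vartheta/2}$ can be attained if and only if $\sum_n r_n^{1/\vartheta}/n=\infty$. For every kernel, an error $r_n$ of smaller order than $\sigma^{-2\epsilon}$ forces $\sum_n r_n/n=\infty$. Thus the scale need not diverge for consistency, but it must be unbounded for any polynomial rate.
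\end{abstract}

\section{Introduction and Overview}

This paper is about the role of the scale parameter in nonparametric Huber regression. Our starting point is the study by Feng and Wu \cite{FW25}, who bound the prediction error of this method under a weak moment condition. One lesson they draw, in their Section 6.3, is that the scale has to grow with the sample size if the conditional mean is to be learned. We determine to what extent this is so.

\subsection{Huber regression under a weak moment condition}

Let $\mathbf z=\{(x_i,y_i)\}_{i=1}^n$ be an i.i.d.\ sample from a distribution $\rho$ on $\mathcal X\times\mathbb R$, where $\mathcal X$ is a Borel subset of a Euclidean space. Write $f^\star(x)=\E[y|x]$ and $\varepsilon=y-f^\star(x)$. Given a reproducing kernel Hilbert space $\HK$, the estimator is
\begin{equation}\label{eq:fz}
\fz=\arg\min_{f\in\HK}\Big\{\frac1n\sum_{i=1}^n\ell_\sigma(y_i-f(x_i))+\lambda\|f\|_K^2\Big\},\qquad
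\ell_\sigma(t)=\begin{cases}t^2,&|t|\le\sigma,\\2\sigma|t|-\sigma^2,&|t|>\sigma.\end{cases}
\end{equation}
We use the moment condition of \cite{FW25} in centered form: for some $\epsilon>0$, the function $a(x)=\E[|\varepsilon|^{1+\epsilon}|x]$ is square integrable. The variance may be infinite when $\epsilon<1$.

The kernel $K$ and the marginal $\rho_x$ do not change with $n$. Let $\mathcal P_\epsilon$ consist of all $\rho$ with this marginal, $\|f^\star\|_K\le1$ and $\|a\|_{2,\rho}\le1$. For deterministic sequences $\sigma_n,\lambda_n>0$, put
\[
r_n=\sup_{\rho\in\mathcal P_\epsilon}\E\|\fz-f^\star\|_{2,\rho}^2,\qquad \vartheta=\min\Big\{1,\frac{2\epsilon}{1+\epsilon}\Big\}.
\]
The comparison theorem of \cite{FW25} leaves a robustness bias $\sigma^{-2\epsilon}$ in the prediction error. Can $r_n$ be of smaller order than $\sigma_n^{-2\epsilon}$? In particular, can $r_n$ tend to zero with $\sigma$ fixed, and how fast?

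\subsection{The role of the scale: what is known and what is not}

Under skewed noise, the minimizer of the population Huber risk at a fixed scale generally differs from $f^\star$ \cite{FW22}. Analyses of mean estimation and mean regression therefore use a diverging scale \cite{Catoni,SZF,FGZ,FW22,FW25}. This reasoning presumes that $\fz$ approaches the population minimizer, which can fail when $\lambda$ is very small.

That regime is studied in work on benign overfitting. In high-dimensional models, interpolation can favor the square loss regardless of the training loss \cite{Shamir}, and the training loss enters through its Moreau envelope \cite{DM,ZKSSS}. In fixed dimension, kernels with spikes that narrow as $n$ grows can imitate a ridge penalty \cite{Haas}. For the square loss, slowly decaying spectra are associated with benign overfitting at logarithmic rates \cite{BLLT,Mallinar,BS}. On the negative side, interpolation with the Laplace kernel is inconsistent \cite{RZ}, and \cite{LZL} excludes polynomial rates for interpolation under eigenvalue, embedding and H\"older conditions.

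We borrow from this literature the idea that high frequencies act as a ridge and smooth the loss. The cited results do not answer our question, however. We have one kernel and one marginal for all $n$, and the estimator is nonlinear. Moreover, interpolation and ridge regression have infinite expected error when the conditional variance is infinite. A successful estimator has to overfit enough to lose its bias while still clipping the largest observations.

\subsection{Our contributions}

First, we construct kernels for which \eqref{eq:fz} behaves like Huber regression at the \emph{effective scale} $\tau=\sigma(1+v/(n\lambda))$, where $v$ is the trace of the part of the kernel that the sample cannot resolve. The prediction error has the bias $\tau^{-2\epsilon}$ in place of $\sigma^{-2\epsilon}$. By changing $\lambda$ alone, one can steer $\fz$ to the conditional Huber location at any large scale, or to the conditional mean.

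Second, we show for every kernel that overfitting is the only way to escape the bias. If $r_n=o(\sigma_n^{-2\epsilon})$, then the degrees of freedom are proportional to $n$, and $\sum_n r_n/n=\infty$.

Finally, we find the exact cost of heavy tails. For \emph{flat} kernels, defined below, the attainable rates are characterized by the divergence of $\sum_n r_n^{1/\vartheta}/n$. For example, a fixed scale allows $(\log n\,\log\log n)^{-\vartheta}$, but does not allow $(\log n)^{-\vartheta'}$ for any $\vartheta'>\vartheta$. When $\epsilon\ge1$, the characterization holds without flatness.

\medskip
\noindent\textbf{Road-map.} Section 2 introduces the kernels and the effective scale, and Section 3 proves the upper bounds. Section 4 shows that overfitting is necessary. Section 5 proves the lower bounds and the main result, Theorem~\ref{thm:main}. Section 6 discusses consequences and limitations, and Section 7 concludes.

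\medskip
\noindent\textbf{Notation and convention.} Kernels are measurable, satisfy $K(x,x)\le1$, and have separable $\HK$. We write $K_x=K(x,\cdot)$ and abbreviate $\|\cdot\|_{2,\rho}$ to $\|\cdot\|$. The integral operator $L_K$ on $L^2_{\rho_x}$ is assumed nonzero. Its positive eigenvalues are $\mu_1\ge\mu_2\ge\cdots$, with orthonormal eigenfunctions $\phi_j\in\HK$. The functions $e_j=\sqrt{\mu_j}\phi_j$ are orthonormal in $\HK$, and
\begin{equation}\label{eq:coef}
\langle f,\phi_j\rangle_\rho=\sqrt{\mu_j}\,\langle f,e_j\rangle_K\qquad(f\in\HK).
\end{equation}
By separability, their closed span contains $K_x$ for almost every $x$, and we work in this span. Let $\mathcal N(\mu)=\sum_j\mu_j/(\mu_j+\mu)$.

We call $K$ \emph{flat} if there is $A\ge1$ such that, for every eigenvalue $\mu>0$,
\[
\sum_{j:\,\mu_j=\mu}\phi_j(x)^2\le A\,\#\{j:\mu_j=\mu\}\quad\text{almost everywhere.}
\]
This covers kernels with uniformly bounded eigenfunctions and, for the uniform marginal, translation-invariant kernels on tori and dot-product kernels on spheres.

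Let $\psi_\sigma(t)=\max\{-\sigma,\min\{t,\sigma\}\}$ and $s=n\lambda$. The solution of \eqref{eq:fz} is characterized by
\begin{equation}\label{eq:kkt}
\fz=\frac1s\sum_{i=1}^nu_iK_{x_i},\qquad u_i=\psi_\sigma(y_i-\fz(x_i)).
\end{equation}
The symbol $\preccurlyeq$ hides constants that do not depend on $n$, $\sigma$ or $\lambda$.

\section{The Scale in the Loss Need Not Be the Scale That Is Learned}

Suppose that $\rho_x$ has no atoms. There are then nested partitions of $\mathcal X$, the one at level $l\ge0$ having $2^l$ cells of mass $2^{-l}$, that generate the Borel sets up to null sets. Let $\one_l(x,x')$ indicate that $x$ and $x'$ share a cell of level $l$, and let $E_l$ denote averaging over these cells. Choose
\[
\gamma_0\ge\gamma_1\ge\cdots>0,\qquad \gamma_l\le\frac1{l+2},\qquad\sum_l\gamma_l=\infty,
\]
and define
\begin{equation}\label{eq:kernel}
K=\sum_{l\ge0}\gamma_lt_l\one_l,\qquad t_l=\prod_{j<l}(1-\gamma_j)=\sum_{j\ge l}\gamma_jt_j .
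\end{equation}
Then $K(x,x)=1$ and $L_K=\sum_l\gamma_lt_l2^{-l}E_l$. The eigenspaces are the ranges of $E_l-E_{l-1}$, with $E_{-1}=0$, and the eigenvalues $\nu_l=\sum_{j\ge l}\gamma_jt_j2^{-j}$ decrease strictly. The eigenfunctions are Haar functions, so $K$ is flat with $A=1$ and $\HK$ is dense in $L^2_{\rho_x}$.

Fix a level $k$ and let $m=n2^{-k}$ be the expected number of observations per cell. The fine part of the kernel is
\[
K^\perp_x=K_x-E_kK_x,\qquad K^\perp=\sum_{l>k}\gamma_lt_l(\one_l-2^{k-l}\one_k).
\]
Its diagonal is a constant $v\in[t_{k+1}/2,t_{k+1}]$. Define the effective scale and the effective regularization parameter by
\begin{equation}\label{eq:eff}
\tau=\sigma\Big(1+\frac v{n\lambda}\Big),\qquad\Lambda=\lambda+\frac vn .
\end{equation}
For $\beta\in\mathbb R^n$, put $\mathcal T\beta=(n\Lambda)^{-1}\sum_i\beta_iK^\perp_{x_i}$, and let $\mathcal A\beta$ be the function equal to $m^{-1}\sum_{x_i\in Q}\beta_i$ on each cell $Q$ of level $k$. Let $B$ be the symmetric matrix with zero diagonal and $B_{ij}=K^\perp(x_i,x_j)/(n\Lambda)$ for $i\ne j$. It is block diagonal, with one block per cell.

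\begin{lemma}\label{lem:eff}
Let $F=E_k\fz$ and $\beta_i=(s+v)u_i/s$. Then
\begin{equation}\label{eq:system}
\fz=F+\mathcal T\beta,\qquad \Lambda F=L_K\mathcal A\beta,\qquad\beta_i=\psi_\tau\big(y_i-F(x_i)-(B\beta)_i\big).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:kkt}, $\fz=(n\Lambda)^{-1}\sum_i\beta_iK_{x_i}$. Since $E_kK_x=L_K(2^k\one_k(x,\cdot))$, the first two identities follow. With $w=y_i-F(x_i)-(B\beta)_i$, equation \eqref{eq:kkt} reads $u_i=\psi_\sigma(w-vu_i/s)$. Its unique solution is $u_i=sw/(s+v)$ if $|w|\le\tau$, and $u_i=\sigma\sgn w$ otherwise.
\end{proof}

If $B$ and $\mathcal T$ were zero, \eqref{eq:system} would describe Huber regression on the cells with parameters $(\tau,\Lambda)$. The nominal scale $\sigma$ would not appear at all.

\section{Can the Conditional Mean Be Learned with a Fixed Scale?}

\subsection{Handling the unbounded hypothesis space}

To make $\tau$ diverge with $\sigma$ fixed we need $n\lambda\to0$. The localization $\|\fz\|_\infty\le\sigma/2$ of \cite{FW25} is then unavailable. We replace it by a nonlinear test function, as in Moser's method for elliptic equations.

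Call the level $k$ \emph{admissible} if $n\ge2$ and
\begin{equation}\label{eq:adm}
64\log n\le m\le\frac1{64\gamma_k}.
\end{equation}
We compare $\fz$ with an arbitrary bounded function $g$. Put
\[
\eta=y-g(x),\quad\xi=\psi_\tau(\eta),\quad\bar\xi(x)=\E[\xi|x],\quad
\mathcal D_g(\Lambda)=\min_{f\in\HK}\{\|f-g\|^2+\Lambda\|f\|_K^2\}.
\]
For a cell $Q$ of level $k$, let
\[
N_Q(t)=\#\{i:x_i\in Q,\ |\eta_i|>t\},\qquad R_Q=\min\{t\ge\tau/2:N_Q(t)\le m/8\}.
\]
Cells with many large observations enter through $\Gamma=2^{-k}\sum_QR_Q^2\one\{R_Q>\tau/2\}$.

\begin{proposition}\label{prop:upper}
Let $k$ be admissible, $\|g\|_\infty\le M$ and $128M\le\tau\le n$. Then, with an absolute constant,
\[
\E\|\fz-g\|^2\preccurlyeq\mathcal D_g(\Lambda)+\|\bar\xi\|^2+\frac{1+\E\xi^2}m+\E\Gamma .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: the inputs.} Let $J=\sum_{l\ge k}\one_l$. For $l>k$ we have $\gamma_lt_l\le2\gamma_kv$. Since $n\Lambda\ge v$, \eqref{eq:adm} gives
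\begin{equation}\label{eq:small}
\frac{|K^\perp|}{n\Lambda}\le\frac J{32m},\qquad\nu_{k+1}\le2\gamma_kv2^{-k}\le\frac\Lambda{32}.
\end{equation}
For fixed $x$ and random $x'$, $\Pr\{J(x,x')=j\}=2^{-k-j}$ for $j\ge1$. Hence $\E J^2=6\cdot2^{-k}$ and $\E(3/2)^J=1+2^{1-k}$. It follows that
\[
\Pr\Big\{\sum_{j\ne i}J(x_i,x_j)>8m\Big\}\le e^{2m}(2/3)^{8m}\le e^{-m}.
\]
Let $\Omega$ be the event that every cell holds between $m/2$ and $2m$ observations and every absolute row sum of $B$ is at most $1/4$. By Chernoff's bound, $\Pr(\Omega^c)\le3ne^{-m/8}\le3n^{-7}$. We always have $\|\fz\|_\infty\le\tau/\Lambda\le n^2/v\preccurlyeq n^3$, because $t_{k+1}\ge1/(k+2)$. Thus $\Omega^c$ contributes $\mathcal O(1/n)$ to the expected error. We now work on $\Omega$, where $B$ has norm at most $1/4$ on $\ell_1$, $\ell_2$ and $\ell_\infty$.

\emph{Step 2: the test function.} The minimizer in $\mathcal D_g(\Lambda)$ is
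\[
g_\Lambda=L_K(L_K+\Lambda)^{-1}g=\sum_{l\ge0}\Big(\frac{\nu_l}{\nu_l+\Lambda}-\frac{\nu_{l+1}}{\nu_{l+1}+\Lambda}\Big)E_lg,
\]
so $\|g_\Lambda\|_\infty\le M$. Put $b=g-E_kg_\Lambda$ and $D=F-E_kg_\Lambda$. Then $|b|\le2M$. Since $\|g_\Lambda-E_kg_\Lambda\|^2\le\nu_{k+1}\|g_\Lambda\|_K^2$, we also have $\|b\|^2\le2\mathcal D_g(\Lambda)$.

On the range of $E_k$,
\[
L_K^{-1}=\nu_0^{-1}\mathrm{Id}+\sum_{l<k}(\nu_{l+1}^{-1}-\nu_l^{-1})(\mathrm{Id}-E_l).
\]
Let $\varphi(t)=t\max\{1,|t|/\tau\}$, which is odd and increasing. Each $\langle(\mathrm{Id}-E_l)D,\varphi(D)\rangle_\rho$ is an average of conditional covariances of $D$ and $\varphi(D)$, so it is nonnegative. Thus $\langle L_K^{-1}D,\varphi(D)\rangle_\rho\ge0$. By \eqref{eq:system}, $\Lambda L_K^{-1}D=\mathcal A\beta-E_kb$, and therefore
\begin{equation}\label{eq:test}
\int(\mathcal A\beta)\,\varphi(D)\,\mathrm d\rho_x\ge\int b\,\varphi(D)\,\mathrm d\rho_x\ge-\|b\|\|D\|-\frac1{64}\|D\|^2 .
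\end{equation}

\emph{Step 3: one cell.} Define vectors $\boldsymbol\xi=(\xi_i)_i$, $\delta=\beta-\boldsymbol\xi$ and $p=B\boldsymbol\xi-(b(x_i))_i$, and the function $Y=|\mathcal A\boldsymbol\xi|+\frac43\mathcal A(|p_i|)_i$. We claim that on every cell $Q$,
\begin{equation}\label{eq:cell}
(\mathcal A\beta)\,\varphi(D)\le-\frac{D^2}{32}+32Y^2+64R_Q^2\one\{R_Q>\tau/2\}.
\end{equation}
On $Q$ the function $D$ is constant, and
\[
\beta_i=\psi_\tau\big(\eta_i-D+b(x_i)-(B\beta)_i\big),\qquad|b(x_i)-(B\beta)_i|\le\tau/2.
\]
At least three quarters of the observations in $Q$ have $|\eta_i|\le R_Q$.

If $|D|\ge4R_Q$, all of these have $\beta_i=-\tau\sgn D$. Then $\sgn(D)\mathcal A\beta\le-\tau/4$, and the left side of \eqref{eq:cell} is at most $-D^2/4$.

If $|D|<4R_Q$ and $R_Q>\tau/2$, we use $|\mathcal A\beta|\le2\tau$. The left side is at most $2\tau|D|+2D^2\le48R_Q^2\le64R_Q^2-D^2$.

In the remaining case, $R_Q=\tau/2$ and $|D|<2\tau$. Let $\Delta_i=\psi_\tau(\eta_i-D)-\psi_\tau(\eta_i)$, and take $\ell_1$-norms over the observations in $Q$. All $\Delta_i$ satisfy $D\Delta_i\le0$, and at least $3m/8$ of them have $|\Delta_i|\ge|D|/4$. From $|\delta_i-\Delta_i|\le|p_i|+|(B\delta)_i|$ we get $|\delta-\Delta|_1\le\frac13|\Delta|_1+\frac43|p|_1$. Hence
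\[
\sgn(D)\mathcal A\beta\le-\frac{2|\Delta|_1}{3m}+Y\le-\frac{|D|}{16}+Y.
\]
As $|D|\le|\varphi(D)|\le2|D|$, the left side of \eqref{eq:cell} is at most $-D^2/16+2Y|D|$. This proves the claim.

Integrating \eqref{eq:cell} and using \eqref{eq:test} gives $\|D\|^2\preccurlyeq\|b\|^2+\|Y\|^2+\Gamma$. By the Cauchy--Schwarz inequality, $\|Y\|^2\preccurlyeq\|\mathcal A\boldsymbol\xi\|^2+|p|_2^2/n$.

\emph{Step 4: the fine part.} Since $|\delta_i|\le|D(x_i)|+|p_i|+|(B\delta)_i|$, we have $|\delta|_2^2\preccurlyeq n\|D\|^2+|p|_2^2$. By \eqref{eq:small},
\[
\|\mathcal T\delta\|^2\le\nu_{k+1}\|\mathcal T\delta\|_K^2=\nu_{k+1}\frac{\delta^\top(v\,\mathrm{Id}+n\Lambda B)\delta}{(n\Lambda)^2}\le\frac{|\delta|_2^2}n .
\]
Now $\fz-g=D-b+\mathcal T\boldsymbol\xi+\mathcal T\delta$, so on $\Omega$,
\[
\|\fz-g\|^2\preccurlyeq\|b\|^2+\|\mathcal A\boldsymbol\xi\|^2+\|\mathcal T\boldsymbol\xi\|^2+|p|_2^2/n+\Gamma .
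\]
We take the expectation of the right side without restricting to $\Omega$. Both $\mathcal A\boldsymbol\xi$ and $\mathcal T\boldsymbol\xi$ are sums of i.i.d.\ functions, with means $E_k\bar\xi$ and $\Lambda^{-1}L_K(\mathrm{Id}-E_k)\bar\xi$. By \eqref{eq:small} and the value of $\E J^2$, each has expected squared norm at most $\|\bar\xi\|^2+\E\xi^2/m$. The same bound holds for $\E(B\boldsymbol\xi)_i^2$, because $x_i$ is independent of the other observations. This completes the proof.
\end{proof}

\subsection{Handling the heavy tails}

Let $f_\tau(x)$ denote the conditional Huber location at scale $\tau$, that is, the root of $t\mapsto\E[\psi_\tau(y-t)|x]$.

\begin{theorem}\label{thm:upper}
Let $K$ be given by \eqref{eq:kernel}, let $k=k_n$ be admissible, and suppose that $\|f^\star\|_\infty\le M$.
\begin{enumerate}
\item[(i)] If $a\in L^2_{\rho_x}$ and $\max\{1,128M\}\le\tau\le n$, then, with a constant depending only on $\epsilon$ and $\|a\|$,
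\[
\E\|\fz-f^\star\|^2\preccurlyeq\mathcal D_{f^\star}(\Lambda)+\tau^{-2\epsilon}+\frac{\tau^{\max\{1-\epsilon,0\}}}m .
\]
\item[(ii)] Let $a$ be bounded and $\sigma$ be fixed. For every sufficiently large fixed $\tau>\sigma$, the choice $\lambda=\sigma v/(n(\tau-\sigma))$ gives $\E\|\fz-f_\tau\|^2\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Take $g=f^\star$. Then $|\bar\xi|\le a\tau^{-\epsilon}$ and $\E\xi^2\le(1+\|a\|)\tau^{\max\{1-\epsilon,0\}}$. Let $a_Q$ be the average of $a$ over $Q$. The count $N_Q(t)$ is binomial with mean at most $ma_Qt^{-1-\epsilon}$. Markov's inequality for $N_Q(t)(N_Q(t)-1)$ gives, for $t\ge\tau/2$,
\begin{equation}\label{eq:RQ}
\Pr\{R_Q>t\}\le\frac{(ma_Qt^{-1-\epsilon})^2}{(m/8)(m/8-1)}\le128a_Q^2t^{-2-2\epsilon}.
\end{equation}
Integrating in $t$ and using $2^{-k}\sum_Qa_Q^2\le\|a\|^2$, we get $\E\Gamma\preccurlyeq\|a\|^2\tau^{-2\epsilon}$. Now apply Proposition~\ref{prop:upper}.

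(ii) For large $\tau$, the nonincreasing function $t\mapsto\E[\psi_\tau(y-t)|x]$ has absolute value at most $1/4$ at $f^\star(x)$, and slope at most $-1/2$ within distance one of that point. So $f_\tau$ is well defined and $|f_\tau-f^\star|\le1$. Take $g=f_\tau$, for which $\bar\xi=0$ and $\E\xi^2\le\tau^2$.

For large $\tau$ and $t\ge\tau/2$, the mean of $N_Q(t)$ is at most $m/16$ and is $\mathcal O(mt^{-1-\epsilon})$. Chebyshev's inequality and the argument for \eqref{eq:RQ} give $\Pr\{R_Q>t\}\preccurlyeq\min\{1/m,t^{-2-2\epsilon}\}$. Since $m\to\infty$, we get $\E\Gamma\to0$. Finally $\Lambda\to0$, so $\mathcal D_g(\Lambda)\to0$ by the density of $\HK$.
\end{proof}

\section{Escaping the Robustness Bias Requires Overfitting}

From now on, the kernel and the marginal are arbitrary. For $I\subset\{1,\dots,n\}$, define operators on $\HK$ by
\[
C_I=\sum_{i\in I}K_{x_i}\otimes K_{x_i},\qquad P_I=C_I(s+C_I)^{-1},
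\]
and write $P$ for $P_{\{1,\dots,n\}}$. Then $\tr P$ is the usual number of degrees of freedom of ridge regression. The operator $P_I$ increases with $C_I/s$, and $P-P_I$ has rank at most $|I^c|$. Hence
\begin{equation}\label{eq:rank}
0\preceq P_I\preceq P\preceq\mathrm{Id},\qquad\tr(P-P_I)\le|I^c|.
\end{equation}
Unless stated otherwise, $I=\{i:|u_i|<\sigma\}$ is the set of unclipped observations.

\begin{lemma}\label{lem:jac}
Fix the inputs. The maps $\mathbf y\mapsto\fz$ and $\mathbf y\mapsto u$ are Lipschitz, the second with constant one, and $u_i$ is nondecreasing in $y_i$. For Lebesgue-almost every $\mathbf y$:
\begin{enumerate}
\item[(a)] for $g\in\HK$, the derivative of $\fz$ in the direction $(g(x_i))_i$ is $P_Ig$;
\item[(b)] $\partial u_i/\partial y_i=\one\{i\in I\}-h_i$, where $h_i\ge0$ and $\sum_ih_i=\tr P_I$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider two response vectors, with residual vectors $\varrho,\varrho'$. By \eqref{eq:kkt} and the inequality $(u_i-u_i')(\varrho_i-\varrho_i')\ge(u_i-u_i')^2$,
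\[
s\|f-f'\|_K^2+|u-u'|_2^2\le\langle u-u',\mathbf y-\mathbf y'\rangle .
\]
This gives the first assertions. By \eqref{eq:kkt}, $\mathbf y$ is a Lipschitz function of $\varrho$, so the vectors $\mathbf y$ with some $|\varrho_i|=\sigma$ form a null set. Near any other $\mathbf y$, the set $I$ and the $u_i$ with $i\notin I$ are constant, and
\[
\fz=(s+C_I)^{-1}\Big(\sum_{i\in I}y_iK_{x_i}+\sum_{i\notin I}u_iK_{x_i}\Big).
\]
This gives (a), and (b) with $h_i=\one\{i\in I\}\langle K_{x_i},(s+C_I)^{-1}K_{x_i}\rangle_K$.
\end{proof}

The next lemma uses the classical leave-one-out identity to pass from prediction error to training residuals.

\begin{lemma}\label{lem:res}
Let $\rho\in\mathcal P_\epsilon$, and let $\zeta$ be the distance from $u_1$ to the segment with endpoints $0$ and $\varepsilon_1$. Then $\E\zeta^2\le4r_n+2\E\varepsilon^2/n$. In particular, if $\sigma\ge1$,
\begin{equation}\label{eq:clip}
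\Pr\{1\notin I,\ |\varepsilon_1|\le1/2\}\le16r_n+8\E\varepsilon^2/n .
\end{equation}
\end{lemma}

\begin{proof}
Add an independent observation $(x_0,y_0)$, and let $u'$ solve \eqref{eq:kkt} for the $n+1$ observations with the same $s$ and $\sigma$. Let $f^{(i)}$ be the estimator computed from the $n$ observations other than $i$. If $y_i$ is replaced by $f^{(i)}(x_i)$, the enlarged fit becomes $f^{(i)}$, and its $i$th residual vanishes.

For $i=1$, Lemma~\ref{lem:jac} shows that $u_1'$ lies between $0$ and $y_1-f^{(1)}(x_1)$. Thus $\zeta\le|f^{(1)}(x_1)-f^\star(x_1)|+|u_1-u_1'|$. For $i=0$, it shows that $\sum_{j=1}^n(u_j-u_j')^2\le(y_0-\fz(x_0))^2$. By symmetry, $\E(u_1-u_1')^2\le(r_n+\E\varepsilon^2)/n$, and the first bound follows. The event in \eqref{eq:clip} implies $\zeta\ge1/2$.
\end{proof}

\begin{theorem}\label{thm:df}
Suppose that $\sigma_n\ge1$ and $\sigma_n^{2\epsilon}r_n\to0$. Then there is $c_0>0$ such that
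\[
\mathcal N(\lambda_n)\ge\E\tr P\ge c_0n\quad\text{for all large }n.
\]
In particular, $L_K$ has infinite rank and $n\lambda_n\to0$.
\end{theorem}

\begin{proof}
We first bound the growth of $\sigma_n$. Let $y=2nb_0e_1(x)$ with probability $1/(2n)$ and $y=0$ otherwise, where $b_0^{1+\epsilon}=(2n)^{-\epsilon}/2$. Since $|e_1|\le1$, this distribution lies in $\mathcal P_\epsilon$, with $f^\star=b_0e_1$. With probability at least $1/2$ all responses vanish and $\fz=0$. So $r_n\ge\mu_1b_0^2/2$, and the hypothesis gives $\sigma_n^{1+\epsilon}=o(n)$.

Now put
\[
c_1=\E|e_1(x)|,\qquad T=18\sigma/c_1,\qquad b=T^{-\epsilon}/2,\qquad\omega=b/(b+T)\le1/3.
\]
Let $\varsigma(x)\in\{\pm1\}$ be the sign of $e_1(x)$, and let $U$ be uniform on $[0,1]$. Take $f^\star=e_1$. Let $\varepsilon=\varsigma(x)TU$ with probability $\omega$, and $\varepsilon=-\varsigma(x)bU$ otherwise. This noise is conditionally centered, and $a\le b^{1+\epsilon}+bT^\epsilon\le1$. Moreover $\E\varepsilon^2\le bT=2b^2T^{1+\epsilon}$ and $r_n=o(b^2)$. Lemma~\ref{lem:res} therefore gives $\E\zeta=o(b)$.

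Let $\mathcal G$ be the event that the first observation has noise of the second kind, and let $w=\varsigma(x_1)u_1$. By \eqref{eq:kkt} and \eqref{eq:coef}, for large $n$,
\[
\frac ns\,\E\big[|e_1(x_1)|\,w\big]=\E\langle\fz,e_1\rangle_K\ge1-\sqrt{r_n/\mu_1}>0 .
\]
We have $w\le\sigma$ always, and $w\le\zeta$ on $\mathcal G$. Writing $|w|=2w_+-w$, we deduce that
\[
\E\big[|e_1(x_1)|\,|w|\,\one_{\mathcal G}\big]\le2\E\zeta+\omega\sigma\le b\,(c_1/18+o(1)).
\]
On $\mathcal G$, regard $w$ as a function of the uniform variable $U$ of the first observation. By Lemma~\ref{lem:jac}(b), its derivative is $-b(1-H)$, where $H=h_1+\one\{1\notin I\}\ge0$. Integration by parts gives
\[
\frac16-\frac14\int_0^1H\,\mathrm dU\le\int_0^1U(1-U)(1-H)\,\mathrm dU=\frac1b\int_0^1(1-2U)w\,\mathrm dU\le\frac1b\int_0^1|w|\,\mathrm dU .
\]
Multiply by $|e_1(x_1)|\one_{\mathcal G}$ and take expectations. This yields $\E[H\one_{\mathcal G}]\ge2c_1/9-o(1)$. By \eqref{eq:clip}, $\Pr(\{1\notin I\}\cap\mathcal G)\to0$. Hence $\E\tr P\ge n\E h_1\ge c_1n/5$ for large $n$.

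Jensen's inequality, applied to a spectral measure and then to the sample, gives $\E\langle e_j,Pe_j\rangle_K\le n\mu_j/(s+n\mu_j)$. So $\E\tr P\le\mathcal N(\lambda_n)$. It follows that the rank is infinite and $\lambda_n\to0$. Finally, $c_0n\lambda_n\le\lambda_n\mathcal N(\lambda_n)\le\sum_j\min\{\mu_j,\lambda_n\}\to0$.
\end{proof}

\section{Lower Bounds with Heavy-Tailed Noise and the Exact Rates}

\subsection{A lower bound for every kernel}

\begin{proposition}\label{prop:all}
Under the hypotheses of Theorem~\ref{thm:df}, $\sum_nr_n/n=\infty$.
\end{proposition}

\begin{proof}
Write $\bar P_n=\E P$ for sample size $n$ and $s=s_n=n\lambda_n$. We first show that
\begin{equation}\label{eq:hs}
\tr\bar P_n^2\preccurlyeq nr_n+1 .
\end{equation}
Take $f^\star=0$ and independent noise with density $q(t)=2\cos^2(\pi t)$ on $[-1/2,1/2]$, whose Fisher information is $4\pi^2$. The variables $Z_l=-\sum_i\phi_l(x_i)q'(\varepsilon_i)/q(\varepsilon_i)$ are orthogonal, with $\E Z_l^2=4\pi^2n$. Let $V=\E P_I$ and $V_{jl}=\langle e_j,Ve_l\rangle_K$. Integration by parts as in \cite{Stein}, Lemma~\ref{lem:jac}(a) and \eqref{eq:coef} give
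\[
X_{jl}:=\E[\langle\fz,\phi_j\rangle_\rho Z_l]=\langle V\phi_l,\phi_j\rangle_\rho=\sqrt{\mu_j/\mu_l}\;V_{jl}.
\]
Since $V$ is self-adjoint, Bessel's inequality yields
\[
\tr V^2=\sum_{j,l}X_{jl}X_{lj}\le\sum_{j,l}X_{jl}^2\le4\pi^2nr_n.
\]
By \eqref{eq:rank} and \eqref{eq:clip}, $\tr\bar P_n^2-\tr V^2\le2\tr(\bar P_n-V)\le32nr_n+4$. This proves \eqref{eq:hs}.

Since $s_n\to0$, there are arbitrarily large $N$ with $s_n\le s_N$ for all $n\ge N$. Fix such an $N$, and let $g$ be a unit eigenvector of $\bar P_N$ with eigenvalue $p>0$. Recall that
\[
\langle g,Pg\rangle_K=\max_{\alpha\in\mathbb R^n}\Big\{2\sum_i\alpha_ig(x_i)-\Big\|\sum_i\alpha_iK_{x_i}\Big\|_K^2-s|\alpha|_2^2\Big\}.
\]
For $LN\le n<(L+1)N$, take $L$ disjoint blocks of $N$ observations. On block $l$, with $s=s_N$, let $P^{(l)}$ be the corresponding operator and $\alpha^{(l)}$ the maximizer. Then $\sum_i\alpha_i^{(l)}K_{x_i}=P^{(l)}g$ and
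\[
\|P^{(l)}g\|_K^2+s_N|\alpha^{(l)}|_2^2=\langle g,P^{(l)}g\rangle_K.
\]
By independence, $\E\langle P^{(l)}g,P^{(l')}g\rangle_K=p^2$ for $l\ne l'$. Testing with multiples of the concatenation of the $\alpha^{(l)}$, we find
\[
\langle g,\bar P_ng\rangle_K\ge\max_c\big\{2cLp-c^2(Lp+L(L-1)p^2)\big\}=\frac{Lp}{1+(L-1)p}.
\]
Sum the squares over an eigenbasis of $\bar P_N$, with eigenvalues $p_j$, and use $n\le2LN$. For large $N$,
\[
\sum_{n\ge N}\frac{\tr\bar P_n^2}{n^2}\ge\frac1{4N}\sum_j\sum_{L\ge1}\frac{p_j^2}{(1+(L-1)p_j)^2}\ge\frac{\tr\bar P_N}{4N}\ge\frac{c_0}4 .
\]
The tails of this series do not tend to zero, so it diverges. The claim follows from \eqref{eq:hs}.
\end{proof}

\subsection{The additional cost of infinite variance}

The plan is to let most observations follow a spurious signal whose mean is cancelled by rare outliers. For a single mean this device is standard \cite{DLLO}. Here we must show that the estimator follows the signal in many directions at once, whichever observations it clips.

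\begin{lemma}\label{lem:learn}
Let $K$ be flat, $\mu\ge\lambda$ and $\mathcal N(\mu)\le n$, and put $d=\#\{j:\mu_j\ge\mu\}$. For any random set $I$ with $\E|I^c|\le n/(2A)$, however it depends on the sample,
\[
\E\sum_{j\le d}\langle e_j,P_Ie_j\rangle_K\ge\frac d{72A}.
\]
\end{lemma}

\begin{proof}
With $w_l=\min\{1,\mu_l/\mu\}$, define the kernels
\[
G=\sum_{j\le d}\phi_j\otimes\phi_j,\qquad H=\sum_{j\le d}\mu_j\phi_j\otimes\phi_j,\qquad W=\sum_lw_l\phi_l\otimes\phi_l .
\]
Flatness gives $G(x,x)\le Ad$ and $W(x,x)\le2A\mathcal N(\mu)\le2An$. A subscript $I$ on a kernel denotes its Gram matrix on $I$.

The sum to be bounded equals $\tr[H_I(H_I+S)^{-1}]$, where $S=K_I-H_I+s\succ0$. For fixed $S$ this expression increases with $H_I$, since it equals $|I|-\tr[S(H_I+S)^{-1}]$. We have $H_I\succeq\mu G_I$ and $\mu G_I+S=\mu W_I+s\preceq\mu(W_I+n)$. So, for every $c>0$,
\begin{equation}\label{eq:trace}
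\sum_{j\le d}\langle e_j,P_Ie_j\rangle_K\ge\tr[G_I(W_I+n)^{-1}]\ge2c\tr G_I-c^2\big(\tr[G_IW_I]+n\tr G_I\big).
\end{equation}
Here $nd\ge\E\tr G_I\ge nd-Ad\,\E|I^c|\ge nd/2$.

Let $\Phi(x)=(\sqrt{w_l}\,\phi_j(x)\phi_l(x))_{j\le d,\,l\ge1}\in\ell_2$. For every $I$,
\[
\tr[G_IW_I]^{1/2}=\Big|\sum_{i\in I}\Phi(x_i)\Big|_2\le Y:=\sup_{|h|_2\le1}\sum_{i=1}^n|\langle h,\Phi(x_i)\rangle| .
\]
We have $\E|\Phi|_2^2\le2And$. Also $\langle h,\Phi\rangle=\sum_{j\le d}\phi_jh_j$ for functions $h_j$ with $\sum_j\|h_j\|^2\le1$, so $\E|\langle h,\Phi\rangle|\le\sqrt d$. Symmetrization and contraction \cite{LT} give $\E Y\le n\sqrt d+2\sqrt{2An^2d}$. Dropping the $i$th term changes $Y$ by at most $|\Phi(x_i)|_2$, so the Efron--Stein inequality gives $\operatorname{var}Y\le2An^2d$. Thus $\E Y^2\le17An^2d$.

The expectation of \eqref{eq:trace} is therefore at least $cnd-18Ac^2n^2d$. Take $c=1/(36An)$.
\end{proof}

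\begin{proposition}\label{prop:flat}
Under the hypotheses of Theorem~\ref{thm:df}, if $K$ is flat and $\epsilon<1$, then $\sum_nr_n^{1/\vartheta}/n=\infty$.
\end{proposition}

\begin{proof}
We may decrease $c_0$ as needed, and we assume $c_0\le1/2$. Define $\mu$ by $\mathcal N(\mu)=c_0n$ and put $d=d_n=\#\{j:\mu_j\ge\mu\}$. For large $n$ we have $d\ge1$, and $\mu\ge\lambda_n$ by Theorem~\ref{thm:df}. Also $\omega:=d/n\le2c_0$. We show that
\begin{equation}\label{eq:dn}
(d_n/n)^\vartheta\preccurlyeq r_n
\end{equation}
by the integration by parts that underlies the van Trees inequality \cite{GL}.

For $\theta\in\mathbb R^d$, let $g_\theta=d^{-1/2}\sum_{j\le d}\theta_j\phi_j$. If $\theta$ is standard Gaussian, flatness gives $\E\|g_\theta\|_{4,\rho}^4\le3A$. So $\|g_\theta\|_{4,\rho}\le R:=(6A)^{1/4}$ with probability at least $1/2$. The cutoff
\[
\kappa(\theta)=\min\{1,(R+1-\|g_\theta\|_{4,\rho})_+\}
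\]
has compact support and Lipschitz constant at most $\sqrt A$. Draw $\theta$ from the density $q\propto\kappa(\theta)^2e^{-|\theta|_2^2/2}$. Then $\E|\nabla\log q|_2^2\le2(8A+2d)\le20Ad$.

Given $\theta$, generate the responses as
\[
y=b\Big(g_\theta(x)+Z'+\frac{\chi\,\xi}\omega\Big),\qquad\xi=Z-g_\theta(x),\qquad b=c\,\omega^{\epsilon/(1+\epsilon)}.
\]
Here $Z,Z'$ are standard Gaussian, $\chi$ is Bernoulli with mean $\omega$, and these variables and $x$ are independent. Then $f^\star=0$ and $a\preccurlyeq b^{1+\epsilon}\omega^{-\epsilon}(1+g_\theta^2)$. For a small $c=c(A)$, all these distributions lie in $\mathcal P_\epsilon$. With constants depending only on $A$,
\[
\Pr\{|y|>1/2\}\preccurlyeq\omega+b^2,\qquad\E y^2/n\preccurlyeq b^2/d\le b^2 .
\]
By \eqref{eq:clip}, $\E|I^c|\le n/(2A)$ when $c_0$ is small and $n$ is large. Thus Lemma~\ref{lem:learn} applies.

Hold $(x_i,Z_i',\chi_i,\chi_i\xi_i)_i$ fixed, and regard $\Psi=(\langle\fz,\phi_j\rangle_\rho)_{j\le d}$ as a Lipschitz function of $\theta$. The term $Z'$ makes the responses absolutely continuous. So Lemma~\ref{lem:jac}(a) and \eqref{eq:coef} give, almost surely,
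\[
\operatorname{div}\Psi=\frac b{\sqrt d}\sum_{j\le d}\langle e_j,P_Ie_j\rangle_K .
\]
The gradient in $\theta$ of the joint log-density of $\theta$ and the variables held fixed is
\[
\Sigma=\nabla\log q(\theta)-d^{-1/2}\sum_i\chi_iZ_i(\phi_j(x_i))_{j\le d},
\]
and $\E|\Sigma|_2^2\le20Ad+n\omega\le21Ad$. Since $\E|\Psi|_2^2\le r_n$, integration by parts gives
\[
\frac{b\sqrt d}{72A}\le\E\operatorname{div}\Psi=-\E\langle\Psi,\Sigma\rangle\le\sqrt{21Ad\,r_n}.
\]
This proves \eqref{eq:dn}.

It remains to show that $\sum_nd_n/n^2=\infty$. We have $j\le d_n$ exactly when $\mathcal N(\mu_j)\le c_0n$, so the sum is at least $\frac{c_0}2\sum_j1/\mathcal N(\mu_j)$. The function $\mathcal N(\mu)$ decreases in $\mu$, while $\mu\mathcal N(\mu)$ increases. Also $\mu_k\mathcal N(\mu_k)\le k\mu_k+\sum_{j>k}\mu_j$. Hence, for every $k$,
\[
\sum_{j>k/2}\frac1{\mathcal N(\mu_j)}\ge\frac{k\mu_k/2+\sum_{j>k}\mu_j}{\mu_k\mathcal N(\mu_k)}\ge\frac12,
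\]
and the series diverges.
\end{proof}

\subsection{The attainable rates}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\epsilon>0$ and $\vartheta=\min\{1,2\epsilon/(1+\epsilon)\}$.
\begin{enumerate}
\item[(i)] Let $K$, $\rho_x$, $\sigma_n\ge1$ and $\lambda_n>0$ be arbitrary. Suppose that $r_n=o(\sigma_n^{-2\epsilon})$, as is the case if $\sigma_n$ is bounded and $r_n\to0$. Then $\sum_nr_n/n=\infty$. If $K$ is flat or $\epsilon\ge1$, then
\[
\sum_n\frac{r_n^{1/\vartheta}}n=\infty .
\]
\item[(ii)] Let $\rho_x$ have no atoms, and let $\bar r_n\ge n^{-\vartheta/2}$ be nonincreasing with $\sum_n\bar r_n^{1/\vartheta}/n=\infty$. There is a flat kernel with the following property. For every fixed $\sigma>0$, some sequence $\lambda_n$ gives
\[
r_n=\mathcal O\big(\min\{\bar r_n,(\log n)^{-\vartheta}\}\big).
\]
The same sequence gives $\E\|\fz-f^\star\|^2\to0$ whenever $f^\star$ is bounded and $a\in L^2_{\rho_x}$.
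\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) combines Propositions~\ref{prop:all} and~\ref{prop:flat}. For (ii), put $\delta_n=\bar r_n^{1/\vartheta}$ and use the kernel \eqref{eq:kernel} with
\[
\gamma_l=2^{-14}\min\{\delta_{4^{l+1}},1/(l+1)\}.
\]
By condensation, $\sum_l\delta_{4^{l+1}}=\infty$. If $\sum_l\gamma_l$ were finite, monotonicity would give $l\gamma_l\to0$. The minimum would then eventually be its first entry, a contradiction. So $\sum_l\gamma_l=\infty$.

Let $m_*=\max\{64\log n,1/\delta_n\}$, which is at most $\sqrt n$ for large $n$. Choose $k$ with $m_*\le m<2m_*$. Then $4^{k+1}\ge n$, so
\[
\gamma_k\le2^{-14}\min\{\delta_n,2/\log n\}\le\frac1{128m_*}\le\frac1{64m},
\]
and $k$ is admissible. For large $n$, set
\[
\tau=m^{1/(1+\epsilon)},\qquad\lambda_n=\frac{\sigma v}{n(\tau-\sigma)} .
\]
This agrees with \eqref{eq:eff}, and $\Lambda\le2/n$ eventually. Theorem~\ref{thm:upper}(i) bounds the expected error by a constant times $\mathcal D_{f^\star}(2/n)+m^{-\vartheta}$. This tends to zero for every bounded $f^\star$. On $\mathcal P_\epsilon$ we have $M=1$ and $\mathcal D_{f^\star}(2/n)\le2/n$, so $r_n\preccurlyeq m_*^{-\vartheta}$.
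\end{proof}

\section{Discussion and Perspectives}

\subsection{Can median regression learn the mean?}

Quadratic behavior of the loss near zero is a second feature emphasized in \cite{FW25}. It too is unnecessary for consistency. Replace $\ell_\sigma$ in \eqref{eq:fz} by the absolute value. Then $\fz=\sum_i\alpha_iK_{x_i}$, where $2n\lambda\alpha_i$ is a subgradient of $|\cdot|$ at the $i$th residual. For the kernel \eqref{eq:kernel}, put
\[
\beta_i=v\alpha_i,\qquad\Lambda=v/n,\qquad\tau=v/(2n\lambda).
\]
With $w$ as in Lemma~\ref{lem:eff}, the condition becomes $\beta_i\in\tau\,\partial|\cdot|(w-\beta_i)$. Its unique solution is $\beta_i=\psi_\tau(w)$, so \eqref{eq:system} holds again. Section 3 uses only this system and $n\Lambda\ge v$. Hence kernel median regression with $\lambda_n=v/(2nm^{1/(1+\epsilon)})$ converges to the conditional mean at the rates of Theorem~\ref{thm:main}(ii).

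\subsection{How do the results fit the existing theory?}

The choice $\gamma_l=c/(l+1)$ with $c=2^{-14}$ gives one kernel that attains $(\log n)^{-\vartheta}$ for every $\epsilon$. On the Cantor set with its natural partitions, this kernel is continuous. It also meets the polynomial covering assumption of \cite{FW25}. Indeed, $\|f-E_lf\|_\infty^2\le t_l\le(l+1)^{-c}$ on the unit ball. By the dual Sudakov inequality \cite{LT}, the functions $E_lf$ have sup-norm entropy $\mathcal O((l+1)/\eta^2)$ at radius $\eta$. So the unit ball has entropy $\mathcal O(\eta^{-2-2/c})$. The assumptions of \cite{FW25} therefore do not force the scale to diverge.

For polynomial rates, Theorem~\ref{thm:main}(i) confirms the recommendation of \cite{FW25} with no capacity assumption. If $\sigma_n\ge1$ and $r_n=\mathcal O(n^{-\alpha})$ with $\alpha>0$, then $\limsup\sigma_n^{2\epsilon}r_n>0$. So $\sigma_n$ is at least of order $n^{\alpha/(2\epsilon)}$ for infinitely many $n$, whatever the kernel and the regularization.

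\subsection{What remains open?}

For $\epsilon<1$ and kernels that are not flat, we prove only $\sum_nr_n/n=\infty$. We do not know whether such a kernel can attain $(\log n)^{-\vartheta'}$ for some $\vartheta<\vartheta'\le1$. Our bounds concern expected error and deterministic tuning. The kernels \eqref{eq:kernel} are very rough and are built from the marginal, and we make no claim of fixed-scale consistency for Gaussian or Mat\'ern kernels.

\section{Conclusion}

The target of regularized Huber regression is not determined by its loss. For the kernels constructed here it is determined by the effective scale $\sigma(1+v/(n\lambda))$, so the regularization parameter alone can remove the robustness bias while keeping protection against infinite variance. For flat kernels, the price is that the heavy-tailed rate $n^{-\vartheta}$ for a single mean becomes essentially $(\log n)^{-\vartheta}$, with the boundary given by the divergence of $\sum_nr_n^{1/\vartheta}/n$.

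\end{document}
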